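\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cDR}{\mathrm{cDR}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cK}{\mathcal{K}}

\title{Which networks have a monotonic cumulative dose response?\\
A dichotomy for degree-balanced adapting systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cumulative dose response (cDR) is known to be monotonic for several incoherent feedforward motifs with one output species. We characterize this property for networks of arbitrary size in which a positive linear intermediate system drives interconnected nonlinear cooperative modules. The rates of each module are homogeneous in the input and the intermediate, and the input is stepped upward from rest. A diagram records the degrees of homogeneity and the permitted signs of first and second derivatives, but not the kinetics or the dimensions of the modules. We give four graph conditions under which every network with a given diagram has monotonic cDR. If one of them fails, and some degree is nonzero, then networks with that diagram approximate every continuous curve on a compact dose interval, up to an additive constant. At long observation times, the same freedom occurs in perfectly adapting bimolecular mass-action networks without feedback. Thus a nonmonotonic cDR excludes an exactly identified family of diagrams, but no pattern of rises and falls in one such curve proves the presence of feedback.
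\end{abstract}

\section{Introduction}

Cells often answer a sustained stimulus with a pulse of activity and then return to rest. If the return is exact, the system \emph{adapts perfectly}, and its output reveals the stimulus only during the transient. Two measurements of this transient are common. The \emph{dose response} (DR) is the output at a fixed time, as a function of the input magnitude. The \emph{cumulative dose response} (cDR) is the output integrated up to that time, as in assays of cytokines secreted by T cells~\cite{trendel}.

The cDR has been proposed as a tool for model discrimination~\cite{GS,sontag}. Gupta and Sontag~\cite{GS} proved that two scalar incoherent feedforward motifs (IFFMs) have monotonic cDR, even when the DR is not monotonic, whereas integral feedback can give a nonmonotonic cDR. Wafi, de Oliveira and Sontag~\cite{WOS} allowed a positive linear intermediate of any dimension, derived sign tests along trajectories, and decided eight canonical motifs with one output species. They left broader nonlinear systems and minimal structural conditions as open directions. Jankovi\'c et al.~\cite{jankovic} have since given sufficient conditions for particular circuits with feedback and resource competition.

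A nonmonotonic measurement therefore excludes certain equations. Since kinetics and intermediate steps are seldom known, one would like to know which \emph{wiring diagrams} it excludes. For time courses and steady states, questions of this kind are answered by the signed graph of the Jacobian~\cite{AS,YS}. Those criteria cannot explain a monotonic cDR in an IFFM, whose graph is already incoherent. We show that two further pieces of information settle the matter: the signs of the second derivatives, and the power of the dose that sets the speed of each part of the network.

Of the three structural conditions in~\cite{WOS}, we keep only the balance of degrees. For upward steps from rest, the contributions are as follows.
\begin{itemize}[leftmargin=*]
\item Four graph conditions imply a monotonic cDR, for any number of species and any kinetics with the prescribed signs (Theorem~\ref{thm:mono}).
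\item The conditions are exact when the vertices stand for modules of unspecified dimension and some degree is nonzero. If one fails, the cDR can approximate any continuous curve on a compact interval, up to a constant (Theorem~\ref{thm:univ}). Corollary~\ref{cor:iff} includes the case of zero degrees.
\item For positive degrees, the two conditions on signs remain necessary for a nondecreasing cDR with only one species per vertex (Proposition~\ref{prop:scalar}).
\item One of the monotonic motifs of~\cite{WOS}, followed by dose-independent feedforward mass-action reactions, already produces arbitrary shapes at long observation times (Proposition~\ref{prop:mass}).
\end{itemize}

The monotonicity proof builds on the kernel representation and integration by parts of~\cite{WOS}. Two other ideas have precedents. Cooperative flows propagate convexity~\cite{RB}, and supermodularity has been used to compare slow and fast modulation in work on Ross's conjecture for queues~\cite{CCP,BR}. The converse uses the classical approximation of a delay by a chain of first-order reactions~\cite{macdonald}.

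\section{Theoretical Framework}

Inequalities between vectors or matrices are entrywise. A matrix is Metzler if its off-diagonal entries are nonnegative, and a box is a product of intervals. We use the standard \emph{comparison principle}~\cite{walter}: if $h(t,\eta)$ is $C^1$ with $\partial_\eta h$ Metzler on a box, and two curves in the box satisfy $\dot\eta\le h(t,\eta)$, $\dot{\tilde\eta}\ge h(t,\tilde\eta)$ and $\eta(0)\le\tilde\eta(0)$, then $\eta(t)\le\tilde\eta(t)$ for $t\ge0$. In particular, the transition matrix of a linear system with Metzler coefficients is nonnegative and increases with the coefficients.

\subsection{Degree-balanced network dynamics}\label{sec:model}

As in~\cite{WOS}, a constant input $u>0$ drives the intermediate system
\begin{equation}\label{eq:x}
\dot x=Ax+bu,
\end{equation}
with $A$ Metzler and Hurwitz and $b>0$. Put $\bar x=-A^{-1}b>0$. The scalar output equation is replaced by a network of $n$ \emph{modules},
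\[
\dot y_i=F_i(x,y,u),\qquad y_i\in\R^{n_i},\qquad i=1,\dots,n,
\]
with measured output $c^\top y_n$, where $c\ge0$. Feedback among the modules is allowed. The network is \emph{degree-balanced} if there are real \emph{degrees} $\delta_i$ such that
\[
F_i(\rho x,y,\rho u)=\rho^{\delta_i}F_i(x,y,u)\qquad\text{for all }\rho>0.
\]
Define the adaptation error $w=\bar x-x/u$, and let $f_i(w,y)=F_i(\bar x-w,y,1)$. Then
\begin{equation}\label{eq:y}
\dot y_i=u^{\delta_i}f_i(w,y).
\end{equation}
The error increases with $u$ and decreases with $x$, so it carries both arms of the incoherent loop. The factor $u^{\delta_i}$ sets the speed of module $i$, and we call it the \emph{clock} of that module.

Throughout, $f$ is $C^2$ near $\mathcal W\times\mathcal Y$, where $\mathcal W=\{0\le w\le\bar x\}$ and $\mathcal Y$ is a box. For every $u>0$ and every continuous $w(\cdot)$ in $\mathcal W$, solutions of \eqref{eq:y} that start in $\mathcal Y$ are assumed to exist and remain there for all later times. We also assume $f(0,\bar y)=0$ for some $\bar y\in\mathcal Y$. Then $(u\bar x,\bar y)$ is an equilibrium for every $u$, and adaptation is perfect whenever it is attracting.

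\subsection{Cumulative dose response}

The system starts at rest for a baseline input $v\ge0$, so that $x(0)=v\bar x$ and $y(0)=\bar y$. It then receives a dose $u>v$.\footnote{If a rate is singular at $x=0$, take $v>0$ and $\mathcal W=\{0\le w<\bar x\}$. The proof of Theorem~\ref{thm:mono} is unchanged.} For $T>0$, set
\[
\cDR(u,T)=\int_0^T c^\top y_n(t)\dd t .
\]
Solving \eqref{eq:x} gives
\begin{equation}\label{eq:w}
w_u(t)=\theta(u)\,e^{At}\bar x,\qquad \theta(u):=1-v/u .
\end{equation}
Since $e^{At}\ge0$ and $\dot w_u=-\theta e^{At}b$, the error is nonnegative, nonincreasing in $t$, and nondecreasing in $u$.

\subsection{Diagrams and structural conditions}

A \emph{diagram} has vertices $0,1,\dots,n$, and a degree $\delta_i$ at each vertex $i\ge1$. Vertex $0$ represents the error, and we write $y_0:=w$. The diagram lists two kinds of signed interactions, both with target $i\ge1$:
\begin{itemize}
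\item \emph{edges} $j\to i$, where $j\ne i$;
\item \emph{junctions} $\{j,l\}\to i$, where each of $j,l$ either equals $i$ or has an edge to $i$. The case $j=l$ is allowed.
\end{itemize}
An interaction may be listed with both signs. We assume that every vertex lies on a directed walk from $0$ to $n$, since any other module stays at rest or does not affect the output. The sign $\sigma(P)$ of a walk $P$ is the product of its edge signs. A walk of length zero is positive.

A network with the given degrees \emph{realizes} the diagram if, on $\mathcal W\times\mathcal Y$:
\begin{enumerate}
\item each module is cooperative, that is, $\partial f_i/\partial y_i$ is Metzler;
\item for $j\ne i$, every nonzero value of an entry of $\partial f_i/\partial y_j$ has a sign listed for $j\to i$;
\item every nonzero value of an entry of $\partial^2f_i/\partial y_j\partial y_l$ has a sign listed for $\{j,l\}\to i$.
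\end{enumerate}
A realization need not use every listed interaction, and the dimensions of $x$ and of the modules are not prescribed. The first requirement is no restriction on the network, since each species can be made its own module.

Let $\Delta(j)$ be the set of degrees of the modules that have a walk to $j$, including $j$ itself, and let $\Delta(0)=\emptyset$. The structural conditions are the following.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item \emph{No slowing.} Every degree is nonnegative.
\item \emph{Coherent edges.} All walks from $0$ to $n$ have the same sign.
\end{enumerate}
Under (S2), all walks from $0$ to a given vertex $j$ have a common sign $\sigma_j$, as one sees by appending a walk from $j$ to $n$. Thus $\sigma_0=1$, and every edge $j\to i$ has sign $\sigma_i\sigma_j$. The next condition is read only when (S2) holds.
\begin{enumerate}[label=(S\arabic*),leftmargin=*,start=3]
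\item \emph{Coherent curvature.} If $\Delta(j)\cup\Delta(l)$ contains a positive number, every junction $\{j,l\}\to i$ has sign $\sigma_i\sigma_j\sigma_l$.
\item \emph{One clock per junction.} For every junction $\{j,l\}\to i$ with $j,l\ge1$, the set $\Delta(j)\cup\Delta(l)$ has a single element.
\end{enumerate}
All four can be checked by graph searches, without solving the equations.

\section{On the structural monotonicity of $\cDR(u,T)$}

Raising the dose enlarges the error and changes the clocks. In a cooperative network, the first effect is handled by comparison. The second is not, because a faster pulse both rises and falls earlier. The next two lemmas treat it for a nonlinear system with one clock and for a linear system with several. All lemmas and propositions are proved in the Appendix.

\begin{lemma}\label{lem:one}
Consider $\dot\eta=kf(w(t),\eta)$ with $\eta(0)=0$, where $f$ is $C^2$ and solutions are forward complete in an invariant box for every $k>0$. Let $\phi(w,\eta)$ be a scalar $C^2$ function. Suppose that
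\begin{enumerate}[label=\emph{(\roman*)}]
\item $f(0,0)=0$, $\partial_wf\ge0$, $\partial_\eta f$ is Metzler, and $\partial_\eta\phi\ge0$;
\item all entries of $\partial_\eta f$ and $\partial_\eta\phi$ are nondecreasing in $(w,\eta)$;
\item $w(t)$ is $C^1$, nonnegative and nonincreasing.
\end{enumerate}
Then $J(k)=\int_0^T\phi(w(t),\eta(t))\dd t$ is nondecreasing in $k$ for every $T>0$.
\end{lemma}

\begin{lemma}\label{lem:many}
Let $M(w)$ be a $C^1$ Metzler matrix whose entries are nondecreasing in $w$, and let $K_u$ be a diagonal matrix with positive diagonal, nondecreasing in $u$. Let $g_u(t)\ge0$ be continuous in $t$, and suppose that $G_u(t)=\int_0^tg_u(s)\dd s$ is nondecreasing in $u$ for each $t$. With $w_u$ as in \eqref{eq:w}, let
\[
\dot\eta=K_u\bigl(M(w_u)\eta+g_u\bigr),\qquad \eta(0)=0 .
\]
Then $\int_0^Tc^\top\eta\dd t$ is nondecreasing in $u>v$ for every $c\ge0$ and $T>0$.
\end{lemma}

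\begin{theorem}\label{thm:mono}
Suppose that a diagram satisfies \emph{(S1)--(S4)}. Then, for every realization, every $v\ge0$ and every $T>0$, the map $u\mapsto\sigma_n\cDR(u,T)$ is nondecreasing on $(v,\infty)$.
\end{theorem}

\begin{proof}
Use the coordinates $\eta_i=\sigma_i(y_i-\bar y_i)$, and keep the name $f$ for the transformed field. By (S2), $\partial_wf\ge0$ and $\partial_\eta f$ is Metzler. Since $f(0,0)=0$, comparison gives $\eta(t)\ge0$. By (S3), every second derivative involving $\eta_j$ is nonnegative whenever $\Delta(j)$ contains a positive number. We must show that $\int_0^Tc^\top\eta_n\dd t$ is nondecreasing in $u$.

Split the modules into the sets
\[
V_\delta=\{j:\Delta(j)=\{\delta\}\}\quad(\delta\ge0),\qquad R=\{j:|\Delta(j)|\ge2\}.
\]
Every edge into $V_\delta$ comes from $V_\delta$ or from $0$. Hence $\eta_{V_\delta}$ obeys a closed system with input $w_u$ and the single clock $u^\delta$. If $\delta>0$, its field satisfies the hypotheses of Lemma~\ref{lem:one}.

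Let $\phi(w,\eta_{V_\delta})$ be nondecreasing in both arguments on $\{\eta\ge0\}$. If $\delta>0$, suppose also that $\partial_\eta\phi$ is nonnegative and nondecreasing. We claim that
\begin{equation}\label{eq:claim}
u\longmapsto\int_0^t\phi(w_u,\eta_{V_\delta})\dd s\quad\text{is nondecreasing for every }t.
\end{equation}
Indeed, let $u<u'$. First replace $w_u$ by $w_{u'}$ with the clock held fixed. By comparison, this raises the integrand pointwise. Then raise the clock from $u^\delta$ to $(u')^\delta$. This changes nothing if $\delta=0$, and Lemma~\ref{lem:one} applies if $\delta>0$.

If $n$ lies in some $V_\delta$, the theorem is \eqref{eq:claim} with $\phi=c^\top\eta_n$. Suppose that $n\in R$. By (S4), the matrix $M:=\partial f_R/\partial\eta_R$ depends only on $w$, and $\partial f_R/\partial\eta_{V_\delta}$ depends only on $(w,\eta_{V_\delta})$. Writing $\eta^{\delta}$ for $\eta$ with the coordinates outside $V_\delta$ set to zero, we obtain
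\[
f_R(w,\eta)=M(w)\eta_R+\phi_0+\sum_{\delta>0}\phi_\delta,
\qquad
\phi_0=f_R(w,\eta^0),\quad \phi_\delta=f_R(w,\eta^\delta)-f_R(w,0).
\]
Here $\eta^0=0$ if $V_0$ is empty. The function $\phi_0$ is nondecreasing in both arguments. For $\delta>0$, the derivative of $\phi_\delta$ with respect to $\eta_{V_\delta}$ is nonnegative and nondecreasing in $(w,\eta)$. As $\phi_\delta$ vanishes at $\eta=0$, it is also nondecreasing in $w$ when $\eta\ge0$. All these functions vanish at $(0,0)$. Their sum $g_u(t)$ along the trajectory is therefore nonnegative, and by \eqref{eq:claim} its integral over $[0,t]$ is nondecreasing in $u$.

Finally, $M$ is Metzler. For $j\in R$, the set $\Delta(j)$ contains a positive number by (S1), so $M$ is nondecreasing in $w$. The clocks of the modules in $R$ are nondecreasing in $u$, again by (S1). Lemma~\ref{lem:many} completes the proof.
\end{proof}

For the converse, very simple realizations suffice. Call a realization \emph{triangular} if its intermediate is $\dot x=a(u-x)$ with $a>0$, and its species have concentrations $1+\xi$, with $\xi\in[-1,1]$, and can be ordered so that each obeys
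\[
\dot\xi=r\,u^{\delta_i}(p-\xi),\qquad r>0 .
\]
Here $i$ is the module of the species, and $p$ is a polynomial of degree at most two in $w$ and the earlier variables $\xi$, with $p(0)=0$ and $|p|\le1$. Such a network has no feedback loop and adapts perfectly from every initial state.

Fix $T>0$, a compact interval $I\subset(0,\infty)$ of positive length, and $v\in[0,\min I)$. Let $\cK_a$ be the closure in $C(I)$ of the functions $\cDR(\cdot,T)+C$, over all constants $C$ and all triangular realizations with rate $a$. Realizations can be run side by side with a shared intermediate, and their outputs can be added with nonnegative weights. Hence $\cK_a$ is a closed convex cone containing the constants. The same is true of
\[
\cK=\{\psi\in C(I):\ \operatorname{dist}(\psi,\cK_a)\to0\text{ as }a\to\infty\}.
\]
A \emph{delay} of a walk is either the zero function or a function $su^{-\delta_m}$, where $s>0$ and $m\ge1$ is a vertex of the walk.

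\begin{lemma}\label{lem:blocks}
The cone $\cK$ contains the following functions.
\begin{enumerate}[label=\emph{(\roman*)}]
\item Let $P$ be a walk from $0$ to $n$ through $m\ge1$, and let $S$ be positive, nondecreasing and $C^1$ on $\{u^{\delta_m}:u\in I\}$. Then $\sigma(P)\,\theta(u)\,S(u^{\delta_m})\in\cK$. In particular, $\sigma(P)\theta\in\cK$.
\item Let $\{j,l\}\to i$ be a junction of sign $\kappa$. Let $P$, $Q$, $L$ be walks from $0$ to $j$, from $0$ to $l$, and from $i$ to $n$, and put $\chi=\kappa\,\sigma(P)\sigma(Q)\sigma(L)$. There is a constant $\alpha$ such that, for all delays $\tau$ of $P$ and $\tau'$ of $Q$,
\[
\alpha\,\theta+\chi\,\theta^2e^{-|\tau-\tau'|}\in\cK .
\]
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:univ}
Suppose that a diagram has a nonzero degree and violates one of \emph{(S1)--(S4)}. Let $T>0$ and $\varepsilon>0$, let $I\subset(0,\infty)$ be a compact interval, and let $\psi\in C(I)$. Then there are a triangular realization, a baseline $v\in[0,\min I)$ and a constant $C$ such that
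\[
|\cDR(u,T)-C-\psi(u)|<\varepsilon\qquad\text{for all }u\in I .
\]
In particular, the cDR can have arbitrarily many peaks.
\end{theorem}

\begin{proof}
It suffices to choose $v$ so that $\cK$ contains every $C^1$ function $\psi$. In Cases 1 and 2, take $v=\frac12\min I$, so that $1/\theta$ is positive and has a strictly negative derivative on $I$. In Cases 3 and 4, take $v=0$, so that $\theta=1$.

\medskip\noindent\textbf{Case 1: (S1) fails.}
Let $P$ be a walk from $0$ to $n$ through a module $m$ with $\delta_m<0$. For large $C$, the function $(\sigma(P)\psi+C)/\theta$ is positive and decreasing in $u$, hence increasing in $u^{\delta_m}$. Lemma~\ref{lem:blocks}(i) gives $\psi+\sigma(P)C\in\cK$.

\medskip\noindent\textbf{Case 2: (S1) holds and (S2) fails.}
Let $P$ be a walk from $0$ to $n$ through a module of positive degree. Choose $C$, and then $C'>0$, so large that $(\sigma(P)\psi-C)/\theta+C'$ is increasing and positive. Lemma~\ref{lem:blocks}(i) gives
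\[
\psi-\sigma(P)C+C'\sigma(P)\theta\in\cK .
\]
Some walk from $0$ to $n$ has sign $-\sigma(P)$, so $-C'\sigma(P)\theta\in\cK$. Adding the two functions gives $\psi\in\cK$.

\medskip\noindent\textbf{Case 3: (S2) holds and (S3) fails.}
There is a junction $\{j,l\}\to i$ of sign $-\sigma_i\sigma_j\sigma_l$ and a number $\delta>0$, say in $\Delta(j)$. Apply Lemma~\ref{lem:blocks}(ii) with $\tau=u^{-\delta}$ and $\tau'=0$. Since $\sigma(L)=\sigma_i\sigma_n$, we have $\chi=-\sigma_n$. Thus $-\sigma_nh\in\cK$, where $h(u)=\exp(-u^{-\delta})$ satisfies $h>0$ and $h'>0$. For large $C$, the function $\sigma_n\psi+Ch$ is positive and increasing, so Lemma~\ref{lem:blocks}(i) gives $\psi+C\sigma_nh\in\cK$. Hence $\psi\in\cK$.

\medskip\noindent\textbf{Case 4: (S4) fails.}
For the offending junction, $\Delta(j)$ and $\Delta(l)$ are nonempty and their union has at least two elements. We can therefore choose $\delta\in\Delta(j)$ and $\delta'\in\Delta(l)$ with $\delta\ne\delta'$. The delays $\tau=Du^{-\delta}$ and $\tau'=D\omega u^{-\delta'}$ in Lemma~\ref{lem:blocks}(ii) give
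\[
\chi\exp\bigl(-Du^{-\delta'}|u^{\delta'-\delta}-\omega|\bigr)\in\cK
\qquad\text{for all }D,\omega>0 .
\]
Integrate against $\frac D2\pi(\omega)\dd\omega$, where $\pi\ge0$ is continuous with compact support in $(0,\infty)$. The integral lies in $\cK$, and as $D\to\infty$ it converges uniformly on $I$ to $\chi\,u^{\delta'}\pi(u^{\delta'-\delta})$. The map $u\mapsto u^{\delta'-\delta}$ is injective, so $\cK$ contains $\chi$ times every nonnegative continuous function. It also contains the constants, and so $\cK=C(I)$.
\end{proof}

\begin{corollary}\label{cor:iff}
The map $u\mapsto\cDR(u,T)$ is monotonic on $(v,\infty)$ for all realizations of a diagram, all $v\ge0$ and all $T>0$ if and only if either \emph{(S1)--(S4)} hold, or all degrees are zero and there is no junction.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:mono} and~\ref{thm:univ}, only the case in which all degrees vanish and (S2) fails remains. Without junctions, $f$ is affine, so the cDR is an affine function of $\theta(u)$ and is monotonic. If there is a junction, take $v>0$. Lemma~\ref{lem:blocks} with zero delays gives $\pm\theta\in\cK$ and $\alpha\theta+\chi\theta^2\in\cK$. Hence $\chi(\theta-\theta_*)^2\in\cK$ for every $\theta_*$. For $\theta_*$ interior to $\theta(I)$, this function and all its close approximations are nonmonotonic.
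\end{proof}

The realizations in Theorem~\ref{thm:univ} may have many species in each module. For positive degrees, the conditions on signs are needed even when no hidden species are allowed.

\begin{proposition}\label{prop:scalar}
Let all degrees be positive, and let $v=0$. Suppose that some walk from $0$ to $n$ is negative, or that all are positive and \emph{(S3)} fails. Then there is a realization with scalar $x,y_1,\dots,y_n$, whose equilibrium is exponentially stable at every dose, such that $\cDR(\cdot,T)$ fails to be nondecreasing for some $T>0$.
\end{proposition}

In particular, if all species have the same positive degree, then (S1) and (S4) are automatic. Conditions (S2) and (S3), with $\sigma_n=1$, then characterize a nondecreasing cDR at the level of individual species.

\section{Applications to adapting networks}

\subsection{The canonical motifs and their interconnections}

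Table~\ref{tab:eight} applies the conditions to the eight motifs of~\cite{WOS}. Only (S1) can fail, and it fails exactly for the two motifs shown there to be nonmonotonic. The other six are covered by Theorem~\ref{thm:mono} for upward steps from rest.

\begin{table}[h]
\centering
\caption{The motifs of~\cite{WOS}, with rate constants omitted. Here $z$ is a positive linear combination of the entries of $x$.}\label{tab:eight}
\smallskip
\begin{tabular}{ccccl}
\toprule
Model & $\dot y$ & $\delta_1$ & $\sigma_1$ & Conclusion\\
\midrule
1, 8 & $z/u-y$,\quad $1-uy/z$ & $0$ & $-$ & nonincreasing\\
3, 6 & $u/z-y$,\quad $1-zy/u$ & $0$ & $+$ & nondecreasing\\
2 & $z-uy$ & $1$ & $-$ & nonincreasing (no junction)\\
5 & $u-zy$ & $1$ & $+$ & nondecreasing ($\{0,1\}\to1$ is positive)\\
4, 7 & $1/z-y/u$,\quad $1/u-y/z$ & $-1$ & $+$, $-$ & (S1) fails\\
\bottomrule
\end{tabular}
\end{table}

The theorem also covers large interconnections. Consider, on the nonnegative orthant,
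\[
\dot y_i=u^{\delta_i}\Bigl(\beta_i+\sum_jM_{ij}y_j-\frac{h_i^\top x}{u}\,y_i\Bigr),
\qquad \delta_i\ge0,\quad\beta_i\ge0,\quad h_i\ge0,
\]
where $M$ is Metzler and a rest state $\bar y\ge0$ exists. This couples any number of copies of models 5 and 6 by activations, with positive feedback allowed. All edges are positive, and the only junctions are the positive junctions $\{0,i\}\to i$. Hence every species has a nondecreasing cDR on $(v,\infty)$.

The results of~\cite{WOS} for single motifs include doses below the baseline. For networks, the restriction to $u>v$ cannot be dropped. The system
\[
\dot x=u-x,\qquad \dot y_1=x-uy_1,\qquad \dot y_2=u(y_1-y_2)
\]
satisfies (S1)--(S4). Yet for $v>0$, the difference $\cDR(u,T)-T$ is positive on $(0,v)$ and tends to zero at both ends.

\subsection{Two small networks with nonmonotonic $\cDR(u,T)$}

Conditions (S3) and (S4) point to two mechanisms that do not occur among the eight motifs. In both examples $v=0$, all modules start at $1$, and the first module is model 2:
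\begin{equation}\label{eq:m2}
\dot x=u-x,\qquad \dot y_1=x-uy_1 .
\end{equation}
The deviation $\eta=1-y_1$ is the convolution of $e^{-t}$ and $ue^{-ut}$. Thus $\int_0^\infty\eta\dd t=1$, and $\eta=\frac{u}{u-1}(e^{-t}-e^{-ut})$ for $u\ne1$.

\paragraph{Incoherent curvature.} Let a dimer of $y_1$ produce the output, so that $\dot y_2=y_1^2-y_2$. The junction $\{1,1\}\to2$ is positive while $\sigma_2=-1$, and only (S3) fails. Direct integration gives
\[
\int_0^\infty(y_2-1)\dd t=\int_0^\infty(\eta^2-2\eta)\dd t=-2+\frac{u}{2(1+u)} .
\]
For large $T$, it follows that $\cDR(1,T)<\cDR(2,T)<T$. Since $\cDR(u,T)\to T$ as $u\to0$, this three-species mass-action network has a nonmonotonic cDR. By Theorem~\ref{thm:mono}, monotonicity is restored if $y_1^2$ is replaced by $2y_1/(1+y_1)$, or if model 2 is replaced by model 5.

\paragraph{Mismatched clocks.} Combine model 2 with model 1 through an OR gate:
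\[
\dot y_2=x/u-y_2,\qquad \dot y_3=y_1+y_2-y_1y_2-y_3 .
\]
On $[0,1]^3$, conditions (S1)--(S3) hold and only (S4) fails. Since $1-y_2=te^{-t}$,
\[
\int_0^\infty(1-y_3)\dd t=\int_0^\infty\eta(t)\,te^{-t}\dd t=\frac{u(u+3)}{4(u+1)^2}.
\]
This has a strict maximum at $u=3$, where the two pulses overlap best. The cDR is therefore nonmonotonic for all large $T$.

\subsection{Arbitrary shapes under mass action}

The rates in Theorem~\ref{thm:univ} need not be of mass-action form. We now attach to \eqref{eq:m2} finitely many chains, indexed by $q$, and an output $Y$:
\begin{equation}\label{eq:mass}
\dot z_{q,k}=r_q(z_{q,k-1}-z_{q,k})\quad(1\le k\le N),\qquad z_{q,0}=y_1,
\qquad
\dot Y=\sum_q\gamma_q\,y_1z_{q,N}-Y .
\end{equation}
The initial state is $x=0$, $y_1=z_{q,k}=1$ and $Y=\sum_q\gamma_q$. This is a perfectly adapting mass-action network with at most bimolecular reactions and no feedback. The dose appears only in \eqref{eq:m2}.

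\begin{proposition}\label{prop:mass}
Let $I\subset(0,\infty)$ be a compact interval, $\psi\in C(I)$ and $\varepsilon>0$. There are $N$ and finitely many $r_q>0$, $\gamma_q\ge0$ such that, for every sufficiently large $T$ and a suitable constant $C_T$, the network \eqref{eq:m2}--\eqref{eq:mass} satisfies
\[
\Bigl|\int_0^TY\dd t-C_T-\psi(u)\Bigr|<\varepsilon\qquad\text{for all }u\in I .
\]
\end{proposition}

\section{Conclusion}

For degree-balanced networks and upward steps from rest, a nonmonotonic cDR requires at least one of four features:
\begin{itemize}
\item a module that the dose slows down;
\item a further incoherent path or a negative feedback loop;
\item an interaction with the wrong curvature;
\item a nonlinear interaction that lies downstream of two different clocks.
\end{itemize}
When some degree is nonzero and hidden species are allowed, each feature alone permits arbitrary shapes. This statement concerns shape only. The additive constant may be large, so the peaks may be small relative to the total output.

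Whether (S4) can be replaced by an exact condition for modules of prescribed dimension is not settled here. Neither are the cases of rates that are not homogeneous and of feedback onto the intermediate.

\appendix
\section{Proofs}

\subsection*{Proof of Lemma~\ref{lem:one}}

Fix $k$. By (i), (iii) and comparison, $\eta(t)\ge0$. Let $\eta(s;t,\zeta)$ be the solution that equals $\zeta$ at time $t$, and let $\Phi(s;t,\zeta)=\partial_\zeta\eta(s;t,\zeta)\ge0$. Define
\begin{align*}
W(t,\zeta)&=\int_t^T\phi\bigl(w(s),\eta(s;t,\zeta)\bigr)\dd s,\\
\lambda(t,\zeta)&=\partial_\zeta W(t,\zeta)
=\int_0^{T-t}\partial_\eta\phi\bigl(w(t+s),\eta(t+s;t,\zeta)\bigr)\,\Phi(t+s;t,\zeta)\dd s .
\end{align*}

We first show that $\lambda(t,\zeta)$ is nonincreasing in $t$ for fixed $\zeta$. Let $t<t'$. Since $w(t+s)\ge w(t'+s)$, comparison in the elapsed time $s$ gives
\[
\eta(t+s;t,\zeta)\ge\eta(t'+s;t',\zeta).
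\]
By (ii), both $\partial_\eta f$ and $\partial_\eta\phi$ are at least as large along the first solution as along the second. Comparing the variational equations gives $\Phi(t+s;t,\zeta)\ge\Phi(t'+s;t',\zeta)\ge0$. Thus $\lambda(t,\zeta)$ integrates a larger nonnegative function over a longer interval than $\lambda(t',\zeta)$ does, which proves the assertion.

It follows that, for $\zeta\ge0$, the $C^1$ function
\[
U(t,\zeta)=W(t,\zeta)-W(t,0)=\int_0^1\lambda(t,s\zeta)\,\zeta\dd s
\]
satisfies $\partial_tU\le0$. Moreover, $\partial_\zeta U=\lambda$, $U(0,0)=0$ and $U(T,\cdot)=0$.

The sensitivity $q=k\,\partial_k\eta$ obeys $\dot q=k(\partial_\eta f)q+\dot\eta$ with $q(0)=0$. Variation of parameters and Fubini's theorem give
\[
kJ'(k)=\int_0^T(\partial_\eta\phi)\,q\dd t=\int_0^T\lambda(t,\eta(t))\,\dot\eta(t)\dd t .
\]
By the chain rule, the last integral equals
\[
\bigl[U(t,\eta(t))\bigr]_0^T-\int_0^T\partial_tU(t,\eta(t))\dd t .
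\]
The boundary term vanishes, so $J'(k)\ge0$.\qed

\subsection*{Proof of Lemma~\ref{lem:many}}

Write $M_u(t)=M(w_u(t))$, so that $\dot M_u\le0$. Define the row vector $\mu_u$ by
\[
-\dot\mu_u=(\mu_uM_u+c^\top)K_u,\qquad\mu_u(T)=0 .
\]
The derivative of $\mu_uK_u^{-1}\eta$ is $\mu_ug_u-c^\top\eta$, and this product vanishes at $t=0$ and $t=T$. Hence
\[
\int_0^Tc^\top\eta\dd t=\int_0^T\mu_ug_u\dd t .
\]
The matrices $M_uK_u$ and $K_uM_u$ are Metzler, so we may use comparison in reversed time. First, $\mu_u\ge0$. Next, $\rho_u=\mu_uM_u+c^\top$ satisfies
\[
-\dot\rho_u=\rho_uK_uM_u-\mu_u\dot M_u\ge\rho_uK_uM_u,\qquad\rho_u(T)=c^\top\ge0 .
\]
Therefore $\rho_u\ge0$, and so $\dot\mu_u\le0$. Finally, for $u<u'$,
\[
-\dot\mu_u=\rho_uK_u\le\rho_uK_{u'}\le(\mu_uM_{u'}+c^\top)K_{u'},
\]
which gives $\mu_u\le\mu_{u'}$. Integrating by parts,
\[
\int_0^T\mu_ug_u\dd t\le\int_0^T\mu_{u'}g_u\dd t
=-\int_0^T\dot\mu_{u'}G_u\dd t
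\le-\int_0^T\dot\mu_{u'}G_{u'}\dd t
=\int_0^T\mu_{u'}g_{u'}\dd t .
\]
This is the required inequality.\qed

\subsection*{Proof of Lemma~\ref{lem:blocks}}

Fix $a$. Then $w=\theta E$, where $E(t)=e^{-at}$ for $t\ge0$ and $E(t)=0$ for $t<0$. A \emph{relay} of rate $r$ in module $i$ is a new species with
\[
\dot\xi=ru^{\delta_i}(\pm\xi'-\xi).
\]
Either $\xi'$ is an earlier species of module $i$ and the sign is positive, or $\xi'$ is an earlier variable at a vertex with an edge to $i$ of the indicated sign. At vertex $0$, that variable is $w$. Any module left unused receives one idle species, with $p=0$.

Let $P$ be a walk starting at $0$, with delay $\tau=su^{-\delta_m}$ and $s\ge0$. Use a new relay of rate $N$ for each step of $P$. If $s>0$, insert $N$ further relays of rate $N/s$ at one visit to $m$. The last variable is
\[
\xi_P(t)=\sigma(P)\,\theta\;\mathbb E\bigl[E(t-X)\bigr],
\]
where $X$ is a sum of independent exponential random variables. Its mean is $\tau+O(1/N)$ and its variance is $O(1/N)$, uniformly on $I$. Translation is continuous in $L^2(\R)$, so
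\begin{equation}\label{eq:delay}
\xi_P\longrightarrow\sigma(P)\,\theta\,E(\cdot-\tau)\quad\text{in }L^2(\R)\text{ as }N\to\infty,\text{ uniformly in }u\in I .
\end{equation}
For the walk of length zero, $\xi_P=w$.

\medskip\noindent\textbf{(i)} Give $\xi_P$ the output weight $a$, and all other species the weight zero. By \eqref{eq:delay}, for every $s\ge0$,
\[
\sigma(P)\,\theta\,\bigl(1-e^{-a(T-su^{-\delta_m})^+}\bigr)\in\cK_a .
\]
Choose a continuous, compactly supported $\pi\ge0$ on $[0,\infty)$ such that $\int_0^{Tu^{\delta_m}}\pi(s)\dd s=S(u^{\delta_m})$ on $I$. This is possible because $S>0$ and $S'\ge0$. Integrating the displayed functions against $\pi(s)\dd s$ gives an element of $\cK_a$. It differs from $\sigma(P)\theta S(u^{\delta_m})$ by at most $\|\pi\|_\infty u^{\delta_m}/a$, which tends to zero uniformly on $I$.

\medskip\noindent\textbf{(ii)} Build $\xi_P$ and $\xi_Q$ from disjoint sets of species, with delays $\tau/a$ and $\tau'/a$. Let $\alpha_j$ be the sign of an edge $j\to i$, or $\alpha_j=1$ if $j=i$. Define $\alpha_l$ in the same way. Add to module $i$ the species
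\[
\dot\xi=Nu^{\delta_i}(p-\xi),\qquad p=\tfrac13\bigl(\alpha_j\xi_P+\alpha_l\xi_Q+\kappa\,\xi_P\xi_Q\bigr).
\]
On the box, $|p|\le1$. The first derivatives of $p$ vanish or have signs $\alpha_j$ and $\alpha_l$, and its only nonzero second derivative has sign $\kappa$. This remains true for $j=l=0$, when $\xi_P=\xi_Q=w$. Hence the network realizes the diagram.

Carry $\xi$ along $L$ by relays of rate $N$, and give the last species the output weight $6a$. The integral of its deviation over $[0,T]$ is $\sigma(L)\int_0^Tp\dd t+O(1/N)$. As $N\to\infty$, the limit of $\int_0^Tp\dd t$ is given by \eqref{eq:delay}. When $aT\ge\max(\tau,\tau')$ on $I$, the integrals needed are
\[
a\int_0^TE(t-\tau/a)\dd t=1-e^{\tau-aT},\qquad
2a\int_0^TE(t-\tau/a)E(t-\tau'/a)\dd t=e^{-|\tau-\tau'|}-e^{\tau+\tau'-2aT}.
\]
Letting $a\to\infty$ proves the claim, with $\alpha=2\sigma(L)\bigl(\alpha_j\sigma(P)+\alpha_l\sigma(Q)\bigr)$.\qed

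\subsection*{Proof of Proposition~\ref{prop:scalar}}

We work with deviations $\eta$ from $\bar y$. Take $w=e^{-at}$ and $K_u=\operatorname{diag}(u^{\delta_i})$, and let $\mathbf e_i$ be the $i$th unit vector. Each linearization $M$ below has a negative diagonal and is strictly diagonally dominant by rows. Hence $\|e^{K_uMt}\|_\infty\le\exp(-c_0t\min_iu^{\delta_i})$ for some $c_0>0$, which gives stability. A negative walk from $0$ to $n$ decomposes into a simple path and simple cycles, one of which is negative. There are thus three cases.

\medskip\noindent\textbf{Case 1: a negative simple path.}
Take the linear realization with diagonal $-1$ and weights $\pm\frac12$ on the edges of the path only. Then $\int_0^T\eta_n\dd t$ is negative for every $u>0$ and tends to zero as $u\to0$. It is therefore not nondecreasing.

\medskip\noindent\textbf{Case 2: a negative simple cycle $\Gamma$, of length $\ell\ge2$.}
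Take $f=M\eta+\beta w$. Let $M$ have diagonal $-2$ on $\Gamma$ and $-3$ elsewhere, weights $\pm1$ on the edges of $\Gamma$, and small weights of the permitted signs on the other edges. Let $\beta=\pm\frac12\mathbf e_m$, where $0\to m$ is the first edge of a shortest path from $0$ to $\Gamma$. The box $[-1,1]^n$ is invariant.

When the small weights vanish, the eigenvalues with largest real part are the simple pair $-2+e^{\pm\mathrm i\pi/\ell}$. Their left and right eigenvectors have no zero entry on $\Gamma$. For small weights, this pair $\mu,\bar\mu$ remains simple, nonreal and dominant, and its eigenvectors depend analytically on the weights.

The $n$th entry of the right eigenvector is not identically zero. To see this, switch on only a shortest path from $\Gamma$ to $n$. Each step then multiplies the entry by an edge weight divided by $\mu+3$. Similarly, the $m$th entry of the left eigenvector is not identically zero. By analyticity, we can fix small weights of the permitted signs for which both entries are nonzero.

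As $a\to\infty$,
\[
a\int_0^T\eta_n\dd t\longrightarrow-\mathbf e_n^\top M^{-1}\beta+H(u,T),
\qquad H(u,T)=\mathbf e_n^\top e^{K_uMT}M^{-1}\beta .
\]
By the choice of weights, $H(1,T)=\operatorname{Re}(\rho e^{\mu T})+o(e^{T\operatorname{Re}\mu})$ with $\rho\ne0$. So $H(1,T)>0$ for some $T$. On the other hand, $H(u,T)\to0$ as $u\to\infty$. Choosing a large $u$ and then a large $a$ gives $\cDR(u,T)<\cDR(1,T)$.

\medskip\noindent\textbf{Case 3: all walks from $0$ to $n$ are positive and (S3) fails.}
In the coordinates $\eta_i=\sigma_i(y_i-\bar y_i)$, all edges are positive and some junction $\{j,l\}\to i$ with $j\ge1$ is negative. Put $a=1$ and $\eta_0=w$. Let $M$ have diagonal $-1$, and give every edge the weight $1/(2n)$ in $M$ or $\beta$. For $0\le\gamma\le1/(4n)$, the field
\[
f=M\eta+\beta w-\gamma\,\eta_j\eta_l\,\mathbf e_i
\]
realizes the diagram on the invariant box $[0,1]^n$. Its solution is bounded by the solution for $\gamma=0$, which decays exponentially. Integrating the equation over $[0,\infty)$ gives
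\begin{equation}\label{eq:overlap}
\int_0^\infty\eta_n\dd t=-\mathbf e_n^\top M^{-1}\beta-\gamma\,(-M^{-1})_{ni}\,\Omega_\gamma(u),
\qquad \Omega_\gamma(u)=\int_0^\infty\eta_j\eta_l\dd t .
\end{equation}
Here $(-M^{-1})_{ni}>0$, because there is a walk from $i$ to $n$.

For $\gamma=0$, the integral $\int_0^\infty\eta_l\dd t$ does not depend on $u$, while $\sup_t\eta_j\le\|K_u\beta\|_\infty\to0$ as $u\to0$. Thus $\Omega_0(u)\to0$. Also $\Omega_0(1)>0$, since every vertex is reachable from $0$. Choose $u<1$ with $\Omega_0(u)<\Omega_0(1)$. By dominated convergence, the inequality persists for small $\gamma>0$. Then \eqref{eq:overlap} gives $\cDR(u,T)>\cDR(1,T)$ for all large $T$.\qed

\subsection*{Proof of Proposition~\ref{prop:mass}}

Let $\eta=1-y_1$, and for $s>0$ define
\[
R_s(u)=\int_0^\infty\eta(t)\,\eta(t+s)\dd t .
\]
Take $r_q=N/s_q$. The deviation $\eta_q=1-z_{q,N}$ has integral $1$. As in \eqref{eq:delay}, it converges in $L^2$ to $\eta(\cdot-s_q)$ as $N\to\infty$, uniformly on $I$. Therefore
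\[
\int_0^\infty\bigl(Y-Y(0)\bigr)\dd t=\sum_q\gamma_q\Bigl(-2+\int_0^\infty\eta\,\eta_q\dd t\Bigr)
\longrightarrow\sum_q\gamma_q\bigl(R_{s_q}(u)-2\bigr)
\]
uniformly on $I$. For fixed $N$, the integrand on the left decays exponentially, uniformly on $I$, so a large finite horizon gives an arbitrarily small further error. It remains to show that the convex cone generated by $\pm1$ and the functions $R_s$ is dense in $C(I)$.

Suppose that it is not. By the Hahn--Banach theorem, there is a nonzero signed measure $\nu$ on $I$ with $\nu(I)=0$ and $\int R_s\dd\nu\ge0$ for all $s>0$. For every $u$,
\[
\int_0^\infty R_s(u)\dd s=\frac12\Bigl(\int_0^\infty\eta\dd t\Bigr)^2=\frac12 .
\]
Hence the continuous nonnegative function $s\mapsto\int R_s\dd\nu$ has integral $\nu(I)/2=0$, and so it vanishes identically. Since $\eta+\dot\eta=ue^{-ut}$,
\[
(1+\partial_s)R_s(u)=ue^{-us}\int_0^\infty\eta(t)e^{-ut}\dd t=\frac{u}{2(1+u)}\,e^{-us}.
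\]
Thus $\int e^{-us}\frac{u}{1+u}\dd\nu(u)=0$ for all $s>0$. By the Stone--Weierstrass theorem, the functions $e^{-us}$ span a dense subspace of $C(I)$. It follows that $\nu=0$, a contradiction.\qed

\end{document}
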